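\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tm}{T^{\max}}
\newcommand{\Fb}{\bar F}
\DeclareMathOperator{\vol}{vol}

\title{The logarithmic price of strata in significant pattern mining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tarone's testability correction can be combined with the Cochran--Mantel--Haenszel test to mine itemsets in data with $K$ strata, at a cost of $O(K\log K)$ per visited pattern. This does not settle whether the search as a whole can be efficient. Here we show that an efficient search must lose a factor of order $\log K$ in the critical value of the test, and need lose no more. Let $N$ be Tarone's correction factor. If the class proportions are bounded away from $0$ and $1$, a valid factor $N^{O(\log K)}$ can be found in time polynomial in that factor and in the size of the data. A factor $N^{o(\log K)}$ cannot, even for balanced strata and with an extra $2^{\mathrm{poly}(K)}$ in the running time, unless 3-SAT formulas of size $s$ can be decided in time $2^{O(s^{1-\varepsilon})}$ for some $\varepsilon>0$. Under the same hypothesis, computing $N$ itself requires a polynomial whose degree is nearly linear in $K$, and linear degree suffices.
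\end{abstract}

\section{Introduction}

\textit{Significant pattern mining} looks for sets of items whose joint occurrence is associated with a binary label. With $m$ items there are $2^m$ candidates, and a Bonferroni correction for all of them leaves little power. Tarone~\cite{tarone} observed that a discrete test whose smallest attainable $p$-value exceeds the significance threshold need not be counted. Terada et al.~\cite{terada} brought this notion of \textit{testability} to itemsets, replacing $2^m$ by a correction factor $N$ that is often far smaller.

The factor $N$ determines power, since a $\chi^2_1$ statistic must exceed about $2\ln N$ to be significant. It is also the natural yardstick for running time. Without covariates, testability reduces to a frequency threshold, and incremental search~\cite{minato,sugiyama} abandons a threshold as soon as too many patterns pass it. The work is then governed by $N$ rather than by $2^m$.

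Llinares-L\'opez, Papaxanthos, Bodenham and Borgwardt~\cite{source} extended testability to data divided into $K$ \textit{strata} by a categorical covariate. Their algorithm \texttt{FastCMH} uses the Cochran--Mantel--Haenszel (CMH) test~\cite{mh}, and their main theorem reduces the cost of one pruning decision from exponential in $K$ to $O(K\log K)$. The approach was developed further for itemsets in FACS~\cite{facs} and for subgraphs in CALDERA~\cite{caldera}.

A bound on the cost of one decision says nothing about how many decisions are needed. We know of no earlier lower bound or approximation guarantee for the whole search in terms of $K$. Counting frequent itemsets is hard to approximate~\cite{boley}, but that obstacle disappears once the running time may be polynomial in the count.

{\it This article determines how close to Tarone's correction an efficient algorithm can come in data with $K$ strata.}

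After fixing notation (Section~\ref{sec:background}), we show that the answer is $N^{\Theta(\log K)}$. The lower bound (Section~\ref{sec:lower}) applies to every algorithm, whatever its pruning rule. It assumes that 3-SAT needs nearly exponential time. The matching algorithm (Section~\ref{sec:upper}) needs no complexity assumption. Avoiding the loss altogether is W[1]-hard in $K$, and the exponent of the running time must then be $K^{1-o(1)}$ (Section~\ref{sec:exact}). Thus the exponential dependence on $K$ that \texttt{FastCMH} removes from each step cannot be removed from the search.

Several of our tools come from elsewhere. Sampling at geometrically spaced rates, which we use in both bounds, is the source of the logarithm in the unique coverage problem of Demaine et al.~\cite{dfhs}. Lemma~\ref{lem:close} adapts the transitivity arguments of Raz and Safra~\cite{rs} and of Dinur and Manurangsi~\cite{dm}. Comparing local assignments on random subspaces follows Impagliazzo, Kabanets and Wigderson~\cite{ikw}. The algorithm uses a deterministic form of random separation~\cite{ccc}.

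\section{Testability in stratified data and its complexity}
\label{sec:background}

\subsection{The CMH test and the effective support}

A database has $n$ labelled transactions, each a subset of a set $\E$ of $m$ items. They are split into strata $\D^1,\dots,\D^K$. Stratum $i$ has $n^i$ transactions, of which a fraction $\gamma^i\in(0,1)$ have label $1$. The database is \emph{balanced} if every $\gamma^i=1/2$. Our lower bounds use only balanced databases. Our upper bounds assume $\gamma^i\in[\gamma_0,1-\gamma_0]$ for a constant $\gamma_0>0$.

The search space consists of all \emph{patterns} $S\subseteq\E$. A pattern \emph{occurs} in the transactions that contain it and is \emph{absent} from the others. Let $x_S^i$ be its number of occurrences in $\D^i$. By \cite[Proposition~1]{source}, the largest CMH statistic compatible with the margins is
\begin{equation}\label{eq:T}
\Tm(S)=\frac{\max\left(\sum_i r^i,\ \sum_i l^i\right)^2}{\sum_i\gamma^i(1-\gamma^i)\,x_S^i\,(1-x_S^i/n^i)},
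\end{equation}
where $r^i=\min\{(1-\gamma^i)x_S^i,\ \gamma^i(n^i-x_S^i)\}$ and $l^i=\min\{\gamma^ix_S^i,\ (1-\gamma^i)(n^i-x_S^i)\}$. We read $0/0$ as $0$. Define the \emph{effective support} of $S$ as
\[
d_S=\sum_{i=1}^K d_S^i,\qquad d_S^i=\min(x_S^i,\ n^i-x_S^i).
\]

\begin{proposition}\label{prop:d}
With $\kappa=\lceil4/\gamma_0^2\rceil$ we have $d_S/\kappa\le\Tm(S)\le\kappa d_S$. In a balanced database, $d_S\le\Tm(S)\le2d_S$, and moreover $\Tm(S)\le d_S+1$ if every $n^i\ge d_S(d_S+1)$.
\end{proposition}
\begin{proof}
Both $r^i$ and $l^i$ lie in $[\gamma_0d_S^i,\,d_S^i]$, and the $i$th term of the denominator lies in $[\gamma_0d_S^i/4,\,d_S^i/4]$. This gives the first claim. In the balanced case \eqref{eq:T} equals $d_S^2/\sum_i d_S^i(1-d_S^i/n^i)$. The ratio $d_S^i/n^i$ is at most $1/2$, and at most $1/(d_S+1)$ under the last condition.
\end{proof}

\subsection{Tarone's correction factor}

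Let $\Fb$ be the upper tail of the $\chi^2_1$ distribution. The form of its density and Mills' inequality give
\begin{equation}\label{eq:tail}
\Fb(t+y)\le e^{-y/2}\Fb(t)\quad(t,y\ge0),\qquad\qquad \Fb(t)\ge e^{-t}\quad(t\ge4).
\end{equation}
The minimum attainable $p$-value of $S$ is $\Psi(S)=\Fb(\Tm(S))$, and $\mathcal I_T(\delta)=\{S:\Psi(S)\le\delta\}$ is the set of patterns \emph{testable} at level $\delta$. We count a comparison of $\Psi(S)$ with a threshold as one step.

Fix a target error rate $\alpha\in(0,1)$. A positive integer $N'$ is \emph{admissible} if $|\mathcal I_T(\alpha/N')|\le N'$. This is Tarone's condition for testing at level $\alpha/N'$. \emph{Tarone's factor} $N$ is the least admissible integer, and all larger integers are admissible too. In \cite{source} the task is stated as maximising $\delta$ subject to $\delta|\mathcal I_T(\delta)|\le\alpha$. The two forms agree up to rounding, since $\alpha/N$ is feasible and $\lceil\alpha/\delta\rceil$ is admissible for every feasible $\delta$.

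Throughout, $\log$ has base $2$, and implied constants may depend on $\alpha$ and $\gamma_0$.

\begin{proposition}\label{prop:N}
(i) If $\Tm(S)\le t$ for all $S$, then $N\le\alpha/\Fb(t)+1$.
(ii) If $M$ patterns have $\Tm(S)\ge t$, then $N\ge\min(M,\alpha/\Fb(t))$.
(iii) Let $h^*=\lceil2\kappa\ln(N/\alpha)\rceil$. At most $N\le2^{h^*}$ patterns have $d_S\ge h^*$.
\end{proposition}
\begin{proof}
In (i), nothing is testable at a level below $\Fb(t)$. In (ii), if $N\le\alpha/\Fb(t)$ then all $M$ patterns are testable at level $\alpha/N$. In (iii), the patterns in question are testable at level $\alpha/N$ by Proposition~\ref{prop:d} and \eqref{eq:tail}.
\end{proof}

\subsection{The complexity assumption}

The Exponential Time Hypothesis has recently been refuted, and we do not use it. We use the weaker \emph{Satisfiability Hypothesis} of \cite{sh}, in the following form (see Lemma~2.1 there).

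\begin{quote}
\textbf{SH.} There is no $\varepsilon>0$ for which 3-SAT formulas of size $s$ (variables plus clauses) can be decided in time $2^{O(s^{1-\varepsilon})}$.
\end{quote}

The refutation is not known to rule out either SH or $\mathrm{FPT}\ne\mathrm{W}[1]$; see~\cite{kundu}. We also need Dinur's quasilinear PCP theorem~\cite{dinur}, combined with the standard degree reduction~\cite{py}.

\begin{fact}\label{fact:pcp}
There are constants $\Delta$ and $\varepsilon_0>0$, a finite alphabet $\Sigma$, and a polynomial-time map from 3-SAT formulas of size $s$ to constraint systems $\Phi$ with the following properties. The system has $v$ variables over $\Sigma$, where $s\le v\le s(\log s)^{O(1)}$. Each constraint involves two distinct variables, and each variable lies in at most $\Delta$ constraints. If the formula is satisfiable, so is $\Phi$. Otherwise every assignment violates at least $\varepsilon_0v$ constraints.
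\end{fact}

\section{The best efficiently computable correction}
\label{sec:main}

The critical value at level $\alpha/N'$ is $(2+o(1))\ln N'$ as $N'\to\infty$. Raising the correction factor to the power $\log K$ therefore multiplies the critical value by about $\log K$. We show first that this loss is necessary, and then that it is sufficient.

\subsection{The lower bound}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Assume SH. There is an absolute constant $c>0$ such that, for every constant $C$, no algorithm returns on all balanced databases an admissible factor
\[
N'\le(2N)^{C+c\log K}\qquad\text{in time}\qquad 2^{K^C}\,(N')^C\,(nm)^{CK^{1/500}}.
\]
\end{theorem}

\textbf{Strata as registers:} Take $K$ \emph{registers}, the $i$th with a finite nonempty set $\Omega_i$ of values. Let each item be a partial assignment of values to registers. We turn this into a balanced database. Stratum $i$ has one transaction with label $1$ for each value in $\Omega_i$, and equally many with label $0$. An item that leaves register $i$ unassigned occurs throughout $\D^i$. An item that gives it the value $\omega$ occurs, within $\D^i$, only in the transaction for $\omega$.

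Call a register \emph{unanimous} for $S$ if some item of $S$ assigns it and all such items give it the same value. Then $x_S^i=1$ for unanimous registers, and $x_S^i\in\{0,n^i\}$ for the others. Hence $d_S$ \emph{is the number of unanimous registers}. Adding an item can raise $d_S$ by assigning new registers, and can lower it by creating conflicts.

\textbf{Where the logarithm comes from:} Our items are local solutions of a constraint system $\Phi$. The registers form $L$ levels of equal size, and an item assigns half as many registers at each level as at the one before. A global solution makes almost every register unanimous. If there is no global solution, then any pattern does well on only a bounded number of levels. At later levels it assigns few registers, and at earlier levels its items conflict. The Appendix makes this precise.

\begin{proposition}\label{prop:gap}
Let $\Phi$ be as in Fact~\ref{fact:pcp}, and let $L$ be a sufficiently large integer with $2^{32L}\le v$. Put $K=L\,2^{224L}+1$. In time $2^{O(K+v/2^L)}$ one can build a balanced database with $K$ strata in which $d_S\le K$ for all $S$, and:
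\begin{itemize}
\item[(a)] if $\Phi$ is satisfiable, there are $2^K$ patterns with different sets of occurrences and $d_S\ge K/2$;
\item[(b)] if $\Phi$ is unsatisfiable, every pattern has $d_S\le12K/L$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c=10^{-5}$ and suppose that an algorithm exists, with $C\ge2$ without loss of generality. Given a large formula, form $\Phi$. Put $\varepsilon=1/(500C)$, $L=\lfloor\varepsilon\log v\rfloor$ and $q=2^L$, and run the algorithm on the database of Proposition~\ref{prop:gap}. Note that $\log K\le226L$.

We apply Propositions~\ref{prop:d} and~\ref{prop:N} and \eqref{eq:tail}. In case (a),
\[
N'\ge N\ge\min(2^K,\alpha e^{K/4})\ge e^{K/5}.
\]
In case (b), $N\le e^{24K/L}+1$, so for large $L$
\[
\ln N'\le(C+226cL)\cdot26K/L<K/10.
\]
The output therefore decides satisfiability.

In both cases $N\le e^{2K}+1$, so $\log N'=O(K^2)$. Also $K^2\le K^C\le\sqrt v$, $K^{1/500}\le\sqrt q$ and $\log(nm)=O(v/q)$. The total time is
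$2^{O(\sqrt v+v/\sqrt q)}=2^{O(v^{1-\varepsilon/2})}=2^{O(s^{1-\varepsilon/3})}$,
which contradicts SH.
\end{proof}

\textbf{Other conventions:} The proof is unchanged if patterns with the same occurrences are counted once, as in closed itemset mining. It also does not depend on the $\chi^2$ approximation. On these databases the exact two-sided conditional test has minimum $p$-value $\min(1,2^{1-d_S})$, which yields the same bounds on $N$.

\subsection{The matching algorithm}
\label{sec:upper}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} returns an admissible factor $N'\le(2N)^{O(1+\log K)}$, together with the complete set $\mathcal I_T(\alpha/N')$, in time $(nmN')^{O(1)}$. The exponent of the running time does not depend on $K$.
\end{theorem}

Testing the returned patterns gives every pattern that is significant at level $\alpha/N'$. We describe the ingredients here and prove the theorem in the Appendix.

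\textbf{Quotas:} Fix an integer $h\ge1$ and call $S$ \emph{heavy} if $d_S\ge h$. A \emph{quota} is a vector $w$ of $K$ nonnegative integers with sum $h$, and $I(w)=\{i:w^i>0\}$. A pattern \emph{meets} $w$ if $w^i\le x_S^i\le n^i-w^i$ for all $i$. Thus a pattern is heavy exactly when it meets some quota. If $U\subseteq S$ both meet $w$, then so does every pattern between them.

\textbf{Separating sets:} We need a family $\mathcal R$ of sets of transactions with the following property:
\begin{equation}\label{eq:sep}
\text{for all disjoint $X,Y$ with $|X|\le h$ and $|Y|\le3K^2h$, some $R\in\mathcal R$ contains $X$ and avoids $Y$.}
\end{equation}
Linial, Luby, Saks and Zuckerman~\cite{llsz} construct, in deterministic time polynomial in $Mn/\eta$, a subset of $\{1,\dots,M\}^n$ that meets every product set of density at least $\eta$. Take $M=3K^2$ and turn each vector into the set of its coordinates equal to $1$. The vectors that equal $1$ on $X$ and nowhere on $Y$ form a product set of density at least $M^{-h}(1-1/M)^{Mh}\ge(4M)^{-h}$. So $\mathcal R$ can be built in time $(2K)^{O(h)}n^{O(1)}$.

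\textbf{Search:} Put $\lambda=8\lceil\log2K\rceil+1$. The function \texttt{collect} may miss some heavy patterns, but it finds every $S$ with $d_S\ge\lambda h$. It does so by finding a subset of $S$ that meets a common quota with $S$, and then adding items one at a time. The subset is assembled from small patterns called \emph{blocks}, chosen so that in each relevant stratum only one block removes many transactions. Arranging this is what costs the factor $\lambda$.

\begin{algorithm}[ht]
\small
\caption{An admissible correction factor in time polynomial in its value}\label{alg}
\begin{algorithmic}[1]
\State Run \texttt{collect}$(h)$ afresh for $h=1,2,\dots$ until a call does not abort
\State Return $N'=4^{\kappa\lambda h}$ and the stored patterns with $\Psi(S)\le\alpha/N'$
\Statex
\Statex \textbf{function} \texttt{collect}$(h)$ \hfill (abort once more than $8^h$ distinct patterns are stored)
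\For{each quota $w$ and each $R\in\mathcal R$ with $|R\cap\D^i|\ge w^i$ for all $i$} \Comment{Phase 1}
 \State $\E'\gets$ the items that occur throughout $R\cap\D^i$ for every $i\in I(w)$
 \State Store every $S\subseteq\E'$ that meets $w$
\EndFor
\State The \emph{blocks} are the one-item patterns and the patterns stored so far
\For{each quota $w$, each $R\in\mathcal R$ and each partition $I_1,\dots,I_k$ of $I(w)$} \Comment{Phase 2}
 \State For each $j$, let $\mathcal C_j$ be the set of blocks $B$ such that
 \Statex \qquad\quad (a) for $i\in I_j$, $B$ occurs at least $w^i$ times in $R\cap\D^i$, and $x_B^i\le n^i-w^i$;
 \Statex \qquad\quad (b) for $i\in I(w)\setminus I_j$, $B$ occurs throughout $R\cap\D^i$
 \If{no $\mathcal C_j$ is empty}
  \State $\mathcal U_0\gets\{\emptyset\}$; for $j=1,\dots,k$, store $\mathcal U_j\gets\{U\cup B:U\in\mathcal U_{j-1},\,B\in\mathcal C_j\}$
 \EndIf
\EndFor
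\While{some stored $U$ and item $e$ give a heavy, unstored $U\cup\{e\}$} \Comment{Phase 3}
 \State Store $U\cup\{e\}$
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{The cost of the exact correction}
\label{sec:exact}

\texttt{FastCMH} aims at Tarone's factor itself. For this task we can locate the exponent of the running time almost exactly. The proof is in the Appendix.

\begin{theorem}\label{thm:exact}
The factor $N$ and the set $\mathcal I_T(\alpha/N)$ can be computed in time $(2mN)^{O(K)}n^{O(1)}$. On the other hand, fix constants $C\ge1$ and $\zeta\in(0,1)$. Even on balanced databases, no algorithm finds an admissible $N'\le CN$
\begin{itemize}
\item[(i)] in time $f(K,N)\,(nm)^{O(1)}$ for a computable $f$, unless $\mathrm{FPT}=\mathrm{W}[1]$;
\item[(ii)] in time $2^{K^C}N^C(nm)^{CK^{1-\zeta}}$, unless SH fails.
\end{itemize}
\end{theorem}

In particular, unless $\mathrm{FPT}=\mathrm{W}[1]$, no pruning rule computable in polynomial time can confine an exact search to $(nmN)^{O(1)}$ patterns. This holds even if the rule inspects the whole database rather than the counts $x_S^i$ alone.

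\section{Conclusions}

Assuming SH, the best testability correction that can be computed efficiently for the CMH test with $K$ strata is $N^{\Theta(\log K)}$. Insisting on $N$ itself requires a running time whose exponent is nearly linear in $K$. No further improvement of the pruning step can change either statement.

These are asymptotic, worst-case results, and the constant in Theorem~\ref{thm:lower} is small. The lower bounds concern itemsets. They do not apply to the interval search in the experiments of \cite{source}, which has only polynomially many candidates, or to error control by means other than testability. Our upper bounds require class proportions bounded away from $0$ and $1$, and we leave the case of very unbalanced strata open.

\appendix
\section{Appendix}

We prove Proposition~\ref{prop:gap}, Theorem~\ref{thm:upper} and Theorem~\ref{thm:exact}, in that order.

\subsection*{Proof of Proposition~\ref{prop:gap}}

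We use Chebyshev's inequality in the following form. If $W$ counts how many of some pairwise independent events occur, and $\mathbb EW=\mu>0$, then
\begin{equation}\label{eq:cheb}
\Pr(W=0)\le1/\mu,\qquad\Pr(W\le\mu/2)\le4/\mu.
\end{equation}

Let $\F$ be the field with $q=2^L$ elements. Call the elements of $P=\F^{16}$ \emph{points}, put $H=|P|$, and write $\vol(Z)=|Z|/H$ for $Z\subseteq P$. By assumption $H^2\le v$. For an \emph{index} $u\in\F^{15}$ define
\[
\varphi_u(z)=\langle(1,u),z\rangle,\qquad A_u=\{z\in P:\varphi_u(z)=0\}.
\]
If $u\ne u'$, then $(1,u)$ and $(1,u')$ are linearly independent. So for a uniform point $z$, the values $\varphi_u(z)$ are uniform and pairwise independent.

\begin{lemma}\label{lem:place}
In polynomial time, the variables of $\Phi$ can be placed at points so that each point holds at most $4v/H$ variables, and each pair of points (equal or not) is joined by at most $13\Delta^2v/H^2$ constraints.
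\end{lemma}
\begin{proof}
Place the variables one at a time. A point is \emph{full} if it holds at least $3v/H$ variables. A pair is \emph{full} if at least $12\Delta^2v/H^2$ constraints already join it. Put the next variable at a point that is not full and forms no full pair with the point of any neighbour already placed.

Under this rule a point holds at most $3v/H+1\le4v/H$ variables. It therefore meets at most $4\Delta v/H$ constraints and lies in at most $H/(3\Delta)$ full pairs. The neighbours exclude at most $H/3$ points, and at most $H/3$ points are full, so a choice always exists. One step adds at most $\Delta$ constraints, all to pairs that were not full. Since $v\ge H^2$, the second bound follows.
\end{proof}

\textbf{The items.} A \emph{local solution} at $u$ assigns values to the variables placed in $A_u$ and satisfies all constraints among them. There is one item $(u,\sigma)$ for each index $u$ and each local solution $\sigma$ at $u$.

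\textbf{The registers.} For $\ell=1,\dots,L$ fix a set $\F_{(\ell)}\subseteq\F$ of size $2^{-\ell}q$. Level $\ell$ has one register for each tuple $(z_0,z_1,\dots,z_{13})\in P^{14}$, hence $q^{224}$ registers. The values of this register are the assignments to the variables placed in the linear span of $z_1,\dots,z_{13}$. The index $u$ \emph{touches} the register if
\[
\varphi_u(z_0)\in\F_{(\ell)}\qquad\text{and}\qquad z_1,\dots,z_{13}\in A_u.
\]
In that case the span lies in $A_u$, and the item $(u,\sigma)$ assigns to the register the restriction of $\sigma$. It leaves all other registers unassigned. For a uniform register of level $\ell$, the events ``$u$ touches it'' are pairwise independent and have probability $p_\ell=2^{-\ell}q^{-13}$.

Finally, add one \emph{spare} register with $2^K$ values, and for each value one spare item that assigns only this register. There are now $K$ registers. Form the database as in Section~\ref{sec:lower}, so that $d_S\le K$ for all $S$. Each $A_u$ and each span holds at most $4v/q$ variables, so the construction takes time $2^{O(K+v/q)}$.

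\textbf{Case (a).} Restrict a solution of $\Phi$ to each of the $q^{15}$ sets $A_u$, and take the resulting items. They never conflict. At every level $q^{15}p_\ell\ge q$, so by \eqref{eq:cheb} at least a fraction $1-1/q$ of the registers are touched, and hence unanimous. Adding any one spare item gives $2^K$ patterns with $d_S\ge K/2$. Their occurrences differ in the spare stratum.

\textbf{Case (b).} Assume that $\Phi$ is unsatisfiable, and consider any pattern. We ignore the spare register and its items, which contribute at most $1$ to $d_S$. If several items share an index, keep only one of them. This leaves the touched registers unchanged and keeps every unanimous register unanimous. The pattern is now $\{(u,\sigma_u):u\in G\}$ for some set $G$ of $g$ indices.

For distinct $u,u'\in G$, let $Z_{uu'}\subseteq A_u\cap A_{u'}$ be the set of points holding a variable on which $\sigma_u$ and $\sigma_{u'}$ differ. Call the pair \emph{far} if $\vol(Z_{uu'})\ge q^{-7}$ and \emph{close} if $\vol(Z_{uu'})\le q^{-9}$.

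\begin{lemma}\label{lem:close}
If $g\ge q^{13}$, then at most $3g^2/q$ ordered pairs are close.
\end{lemma}
\begin{proof}
\emph{Step 1: any $q^3$ indices of $G$ include a far pair.} Suppose that a set $G_0$ of $q^3$ indices includes none. The union $Z$ of the sets $Z_{uu'}$ over pairs in $G_0$ has $\vol(Z)\le q^6q^{-7}=1/q$. Give each variable its value under some $\sigma_u$ with $u\in G_0$, or an arbitrary value if none of these assigns it. A constraint joining points $z,z'$ is then satisfied whenever $z,z'\notin Z$ and some $A_u$ with $u\in G_0$ contains both.

For independent uniform $z,z'$, the events $\{z,z'\in A_u\}$ are pairwise independent and have probability $q^{-2}$. By \eqref{eq:cheb}, the probability that none occurs for $u\in G_0$ is at most $1/q$. So the violated constraints lie on at most $3H^2/q$ pairs of points. By Lemma~\ref{lem:place} there are at most $39\Delta^2v/q$ of them. For large $L$ this is below $\varepsilon_0v$, contrary to Fact~\ref{fact:pcp}.

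\emph{Step 2: at most $4q^8$ indices are close to both members of a far pair.} Let $u,u'$ be far and put $Z=Z_{uu'}$. If $y$ is close to both, then $Z\cap A_y\subseteq Z_{uy}\cup Z_{u'y}$, so
\[
\vol(Z\cap A_y)\le2q^{-9}\le\frac{\vol(Z)}{2q}.
\]
Consider the real functions $f_y=\mathbf 1_{A_y}-1/q$ in $L^2(P,\vol)$. The last display gives $|\langle\mathbf 1_Z,f_y\rangle|\ge\vol(Z)/(2q)$ for each such $y$. By pairwise independence the $f_y$ are orthogonal, and $\|f_y\|^2\le1/q$. Bessel's inequality gives $\sum_y\langle\mathbf 1_Z,f_y\rangle^2\le\vol(Z)/q$. Hence there are at most $4q/\vol(Z)\le4q^8$ such $y$.

\emph{Step 3: counting.} Let $k_y$ be the number of indices close to $y\in G$. By Step~1, the graph of far pairs on these $k_y$ indices has no independent set of size $q^3$. By Tur\'an's theorem it contains at least $k_y^2/q^3-k_y$ ordered far pairs. Summing over $y$ and using Step~2,
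\[
\sum_y\left(k_y^2/q^3-k_y\right)\le4q^8g^2.
\]
As $\sum_yk_y\le g^2$, we obtain $\sum_yk_y^2\le5q^{11}g^2$. By Cauchy--Schwarz, $\sum_yk_y\le g^2\sqrt{5q^{11}/g}\le3g^2/q$.
\end{proof}

\begin{lemma}\label{lem:level}
Let $\pi_\ell$ be the fraction of registers of level $\ell$ that are unanimous, and let $\mu_\ell=gp_\ell$. Then $\pi_\ell\le\mu_\ell$. If $\mu_\ell\ge4$, then also $\pi_\ell\le4/\mu_\ell+32/q$.
\end{lemma}
\begin{proof}
Choose a uniform register of level $\ell$, and let $W$ count the indices of $G$ that touch it. Then $\mathbb EW=\mu_\ell$, which gives the first bound. Now let $\mu_\ell\ge4$. Then $g\ge q^{13}$, so Lemma~\ref{lem:close} applies.

Take distinct $u,u'\in G$ that are not close, and condition on both touching the register. Then $z_1,\dots,z_{13}$ are independent and uniform in the subspace $A_u\cap A_{u'}$. The $q^{12}$ random points $z_1+c_2z_2+\dots+c_{13}z_{13}$, for $c_j\in\F$, are uniform in this subspace and pairwise independent. Each lies in $Z_{uu'}$ with probability at least $q^{-9}$. The two items give the register the same value only if none does, and by \eqref{eq:cheb} this has probability at most $q^{-3}\le1/q$.

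Let $W_2$ count the ordered pairs of distinct indices in $G$ that touch the register and give it the same value. Separating close pairs from the rest,
\[
\mathbb EW_2\le p_\ell^2\left(3g^2/q+g^2/q\right)=4\mu_\ell^2/q.
\]
If the register is unanimous and $W>\mu_\ell/2\ge2$, then $W_2=W(W-1)\ge\mu_\ell^2/8$. By Markov's inequality this has probability at most $32/q$. By \eqref{eq:cheb}, $W\le\mu_\ell/2$ has probability at most $4/\mu_\ell$.
\end{proof}

The numbers $\mu_\ell$ halve from one level to the next. So the levels with $\mu_\ell<4$ contribute at most $8$ to $\sum_\ell\pi_\ell$, and the others contribute at most $2+32L/q\le3$. Including the spare register, $d_S\le11q^{224}+1\le12K/L$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:time}
The call \texttt{collect}$(h)$ takes time $(2K)^{O(h)}(nm)^{O(1)}$. It does not abort if at most $2^h$ patterns are heavy.
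\end{lemma}
\begin{proof}
There are at most $K^h$ quotas. Since $|I(w)|\le\min(K,h)$, each $I(w)$ has at most $K^h$ partitions. In Phase~1, every $S\subseteq\E'$ has $x_S^i\ge w^i$ for all $i$. The subsets of $\E'$ that meet $w$ are therefore closed under adding items of $\E'$. They can be listed at polynomial cost each by deleting items from $\E'$ one at a time. Because of the abort rule, each iteration of Phases~1 and~2, and the whole of Phase~3, takes time polynomial in $n$, $m$ and $8^h$. This proves the time bound.

Every stored pattern is a subset of a heavy pattern. This is clear in Phases~1 and~3. In Phase~2, consider $B_1\cup\dots\cup B_k$ with $B_j\in\mathcal C_j$, and let $i\in I_j$. By (b), the union occurs wherever $B_j$ does in $R\cap\D^i$. It is also absent wherever $B_j$ is absent. By (a), it meets $w$. Every member of every $\mathcal U_j$ lies in such a union.

Now suppose that at most $2^h$ patterns are heavy, and let $S$ meet $w$. Choose $w^i$ transactions in each $\D^i$ from which $S$ is absent. For each of them, choose an item of $S$ that it lacks. These at most $h$ items form a pattern $U\subseteq S$ that meets $w$. All patterns between $U$ and $S$ are heavy, so $2^{|S|-h}\le2^h$ and $|S|\le2h$. Hence at most $2^h4^h=8^h$ patterns are subsets of heavy patterns.
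\end{proof}

In the next two lemmas we assume that the call does not abort. A pattern \emph{cuts} stratum $i$ if it is absent from at least $h$ transactions of $\D^i$.

\begin{lemma}\label{lem:blocks}
(i) If $S$ meets $w$ and $n^i-x_S^i<3h$ for all $i\in I(w)$, then Phase~1 stores $S$.
(ii) If $n^i-x_S^i\ge3h$, then some block $B\subseteq S$ cuts stratum $i$.
\end{lemma}
\begin{proof}
(i) Let $X$ consist of $w^i$ occurrences of $S$ in each stratum $i$. Let $Y$ consist of all transactions in the strata of $I(w)$ from which $S$ is absent. Then $|Y|\le3Kh$. For the set $R$ given by \eqref{eq:sep}, we have $|R\cap\D^i|\ge w^i$ and $S\subseteq\E'$.

(ii) Suppose that no single item of $S$ cuts stratum $i$. Add the items of $S$ one at a time, and stop at the first pattern $B$ that cuts it. Then $h\le n^i-x_B^i<2h$, and $x_B^i>h$ because $n^i\ge3h$. So $B$ meets the quota with $w^i=h$, and it is a block by (i).
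\end{proof}

\begin{lemma}\label{lem:complete}
Every pattern $S$ with $d_S\ge\lambda h$ is stored.
\end{lemma}
\begin{proof}
Let $J=\{i:n^i-x_S^i\ge3h\}$. If $\sum_{i\notin J}d_S^i\ge h$, then $S$ meets a quota supported outside $J$, and Lemma~\ref{lem:blocks}(i) applies. Otherwise
\[
\sum_{i\in J}d_S^i\ge8\lceil\log2K\rceil\,h.
\]
By Lemma~\ref{lem:blocks}(ii), there is a family of at most $K$ blocks, all subsets of $S$, such that each $i\in J$ is cut by some number $c_i\in[1,K]$ of them.

Choose $\ell$ uniformly from $\{1,\dots,\lceil\log2K\rceil\}$, and keep each block of the family independently with probability $p=2^{-\ell}$. For each $i\in J$, one value of $\ell$ gives $1/4<c_ip\le1/2$. For that value, exactly one kept block cuts $i$ with probability
\[
c_ip(1-p)^{c_i-1}\ge c_ip(1-c_ip)\ge1/8.
\]
Taking expectations, there is an outcome in which the strata of $J$ cut by exactly one kept block have $\sum d_S^i\ge h$. Choose a quota $w$ supported on these strata, with $w^i\le d_S^i$. Partition $I(w)$ into $I_1,\dots,I_k$ according to which kept block $B_1,\dots,B_k$ cuts the stratum.

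Let $X$ consist of $w^i$ occurrences of $S$ in each stratum $i$. Let $Y$ be the union, over $j$ and over $i\in I(w)\setminus I_j$, of the transactions of $\D^i$ from which $B_j$ is absent. Since $B_j$ does not cut these strata, $|Y|\le K^2h$. Since every $B_j\subseteq S$, the sets $X$ and $Y$ are disjoint. Take $R$ from \eqref{eq:sep}.

Then $B_j\in\mathcal C_j$. Indeed, (a) holds because $X\subseteq R$ and $B_j$ cuts each stratum of $I_j$, and (b) holds because $R$ avoids $Y$. So Phase~2 stores $U=B_1\cup\dots\cup B_k\subseteq S$. Both $U$ and $S$ meet $w$, so all patterns between them are heavy, and Phase~3 reaches $S$.
\end{proof}

By Proposition~\ref{prop:N}(iii) and Lemma~\ref{lem:time}, the algorithm stops at some $h\le h^*=O(\ln2N)$. Therefore $N'=4^{\kappa\lambda h}\le(2N)^{O(1+\log K)}$. Since $N'\ge(2K)^h$, the time is $(nmN')^{O(1)}$.

By \eqref{eq:tail}, $\alpha/N'\le\Fb(\kappa\lambda h)$. A pattern testable at level $\alpha/N'$ thus has $\Tm(S)\ge\kappa\lambda h$, and so $d_S\ge\lambda h$ by Proposition~\ref{prop:d}. It is stored, by Lemma~\ref{lem:complete}. At most $8^h\le N'$ patterns are stored, so $N'$ is admissible. \qed

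\subsection*{Proof of Theorem~\ref{thm:exact}}

\textbf{Upper bound.} The \emph{trace} of a pattern on $\D^i$ is its set of occurrences there. The traces on a stratum are closed under intersection.

\begin{lemma}\label{lem:traces}
With $h=h^*$, each stratum has at most $4mN8^h$ distinct traces.
\end{lemma}
\begin{proof}
This is clear if $n^i\le3h$, so let $n^i>3h$. Call a trace \emph{small} if it has fewer than $h$ elements, \emph{large} if its complement in $\D^i$ does, and \emph{medium} otherwise. By Proposition~\ref{prop:N}(iii), there are at most $N$ medium traces.

Suppose that $S$ has a small trace $Y$. Add the items of $S$ one at a time. Let $Y'$ be the last trace that is not small, and let $Y_e$ be the trace of the next item. If $Y'$ is medium, then $Y$ is a subset of the small set $Y'\cap Y_e$, which leaves at most $Nm2^h$ possibilities. If $Y'$ is large, then $|Y_e|<2h$ and $Y\subseteq Y_e$, which leaves at most $m4^h$.

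If the intersection of all large traces is large, there are at most $2^h$ large traces. Otherwise, start from any large trace $Y$ and intersect it with further large traces until its complement first has at least $h$ elements. That complement has fewer than $2h$ elements, so the resulting trace is medium. Its complement contains the complement of $Y$. Hence there are at most $N4^h$ large traces. Adding the four bounds proves the lemma.
\end{proof}

Since $8^{h^*}=(2N)^{O(1)}$, there are $(2mN)^{O(K)}$ distinct sets of occurrences in the whole database. List them by starting from the set of all transactions and repeatedly intersecting with the occurrences of single items. Each listed set determines $\Psi$.

The patterns with a given set of occurrences have a largest member and are closed under adding its items. They can therefore be listed at polynomial cost each by deleting items from that member. For $N'=1,2,\dots$, list the patterns testable at level $\alpha/N'$ in this way, stopping after $N'+1$ of them. The first $N'$ with at most $N'$ such patterns is $N$. The total time is $(2mN)^{O(K)}n^{O(1)}$.

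\textbf{Lower bounds.} Consider a constraint system with $k\ge2$ variables over a domain $\Omega$, with a set of allowed value pairs for each pair of variables. Let $\rho$ be a large integer constant, $t=k+\binom k2+1$ and $M=3^{\rho t}$. We build $K=k+2$ strata:
\begin{itemize}
\item one for each variable, with $\rho$ transactions reserved for each value in $\Omega$;
\item a \emph{marker} stratum, with $\rho$ transactions reserved for each pair of variables;
\item a \emph{spare} stratum, with $\rho$ transactions reserved for each of $M$ spare items.
\end{itemize}
Pad each stratum to an even size that is at least $\rho t(\rho t+1)$ and at least twice the number of its reserved transactions. Give half of its transactions label $1$.

There is one item for each pair of variables $i<j$ and each allowed pair of values $(a,b)$. In strata $i$ and $j$ it occurs only in the transactions for $a$ and $b$, respectively. In the marker stratum it is absent exactly from the transactions for $\{i,j\}$. It occurs throughout all other strata. A spare item occurs only in its own transactions in the spare stratum, and throughout all other strata.

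Each variable stratum contributes $0$ or $\rho$ to $d_S$, and so does the spare stratum. The marker stratum contributes $\rho$ for each pair of variables represented in $S$. So $d_S$ is a multiple of $\rho$ and is at most $\rho t$. Equality holds exactly when every pair is represented, the items agree on every variable, and $S$ has exactly one spare item. By Proposition~\ref{prop:d}, $d_S\le\Tm(S)\le d_S+1$.

Put $\theta=\alpha/\Fb(\rho t)$, so that $\alpha e^{\rho t/2}\le\theta\le M$ by \eqref{eq:tail}. If the system has a solution, then $M$ patterns have $d_S=\rho t$, and $N\ge\theta$ by Proposition~\ref{prop:N}(ii). Otherwise Proposition~\ref{prop:N}(i) and \eqref{eq:tail} give
\[
N\le\frac{\alpha}{\Fb(\rho t-\rho+1)}+1\le e^{-(\rho-1)/2}\,\theta+1\le\frac{\theta}{2C},
\]
once $\rho$ is large enough in terms of $C$ and $\alpha$. An admissible $N'\le CN$ therefore decides whether a solution exists. In both cases $N=2^{O(k^2)}$ and $nm\le2^{O(k^2)}|\Omega|^3$.

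For (i), let $\Omega$ be the vertex set of a graph and allow the adjacent pairs. This is a parameterised reduction from $k$-Clique, which is W[1]-complete~\cite{df}.

For (ii), split the $v$ variables of $\Phi$ into $k=\lfloor v^\varepsilon\rfloor$ groups of nearly equal size. Treat each group as one variable, so that $|\Omega|=2^{O(v/k)}$. Allow a pair of values if it satisfies all constraints within the two groups. The supposed algorithm decides $\Phi$ in time $2^{k^{O(1)}+O(v/k^\zeta)}$, where the power of $k$ depends only on $C$. For small enough $\varepsilon>0$ this is $2^{O(v^{1-\varepsilon\zeta})}$, which contradicts SH. \qed

\end{document}
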